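# All Clique Inequalities for the Synchronization Bus Timetabling Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Synchronization Bus Timetabling problem (SBT) asks for departure times that respect headway bounds and let as many pairs of trips as possible meet within given waiting windows. Ibarra-Rojas, Fouilhoux, Kedad-Sidhoum and Rios-Solis strengthened its integer program with five families of valid inequalities. We determine, for every bus network, all sets of synchronizations that exclude each other pairwise. The resulting clique inequalities can be separated exactly in cubic time and have a compact formulation. The maximal ones define facets of the polytope of synchronization vectors. They imply the five earlier families and can improve their linear programming bound by an unbounded factor.

They describe the polytope completely when one evenly spaced line takes part in all synchronizations. For two lines with arbitrary headway bounds and one waiting window, they imply every inequality in the synchronization variables that is valid for all lengths of the planning period. For a fixed length they do not always give the convex hull.

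**Keywords:** bus timetabling; synchronization; valid inequalities; facets; convex hull.

## 1 Introduction

In the planning of a bus network, the timetable is built after the lines are chosen and before vehicles and crews are assigned. It decides whether passengers can transfer and whether buses of different lines bunch at common stops. The NP-hard problem SBT of Ibarra-Rojas and Rios-Solis (2012) models both aims by counting the pairs of trips whose arrivals at a node differ by an amount in a prescribed window. Its mixed integer linear program (MILP) has a weak relaxation, so exact methods depend on valid inequalities.

The closest study is Ibarra-Rojas et al. (2012). It introduces knapsack, half-cross and advanced half-cross inequalities, and two lifted families called fix-sync inequalities. Its strongest headway result, Theorem 3, bounds the number of synchronizations in an L-shaped part of the matrix of variables of two lines at one node. It leaves open the dimension of the faces that these inequalities define. The journal version (Fouilhoux et al., 2016) presents four classes. Our comparisons refer to the five families as stated in the 2012 text.

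Our approach draws on other areas. Conflict graphs are a general source of cuts (Atamtürk et al., 2000), and maximal cliques give facets of packing polytopes (Padberg, 1973), but clique separation is NP-hard in general graphs. Reinert et al. (1997) describe the polytope of noncrossing alignments of two sequences by cliques. Our two-line theorem is an analogue with metric constraints, in which matches may share trips or cross. Cacchiani et al. (2010) use comparability graphs to strengthen train timetabling models. Fichte et al. (2026) give algorithms and hardness results for the general problem of satisfying as many difference constraints as possible.

Our main contributions are the following.

1. In every SBT instance, each clique of the conflict graph is a *chain* or a *pinwheel* (Theorem 1). This yields exact separation and a compact formulation for all clique inequalities (Theorem 2).
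2. Maximal cliques give facets, and each inequality of the five earlier families follows by adding clique inequalities (Theorem 3). On some instances the bound drops from at least $n/2$ to the optimal value $1$ (Theorem 4).
3. Clique inequalities give the convex hull of the synchronization vectors if one evenly spaced line takes part in all synchronizations (Theorem 5). For two lines with one window, or with sufficiently close windows, chains give the convex hull when the length of the period is free (Theorem 6).

Section 1.1 recalls the model. Section 2 derives the inequalities, Section 3 measures their strength, and Section 4 treats convex hulls. Section 5 concludes.

### 1.1 Synchronization Bus Timetabling Problem

Line $i\in I$ makes $f^i$ trips in a period of length $T$. It has headway bounds $0<h^i\le H^i$ and needs time $t^i_b$ to reach node $b$. A *timetable* is a vector $X$ of departure times such that, for each line,

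$$0\le X^i_1\le H^i, \tag{1}$$

$$T-H^i\le X^i_{f^i}\le T, \tag{2}$$

$$h^i\le X^i_{p+1}-X^i_p\le H^i\qquad(1\le p<f^i). \tag{3}$$

We assume that the set $\mathcal X$ of timetables is nonempty. For given ordered pairs $(i,j)$ of distinct lines and given common nodes $b$, there are binary variables with

$$Y^{ij}_{pqb}=1\ \Longrightarrow\ w_b\le (X^j_q+t^j_b)-(X^i_p+t^i_b)\le W_b, \tag{4}$$

where $w_b\le W_b$. The MILP expresses (4) by big $M$ constraints and maximizes the sum of these variables.

We call an index $c=(i,j,b,p,q)$ an *event on* $\{i,j\}$. A timetable *realizes* $c$ if it satisfies the right side of (4). Seen from line $j$, this condition reads

$$l^j_c\le d^j_c(X)\le u^j_c,\qquad\text{where } d^j_c(X)=X^j_q-X^i_p .$$

Seen from line $i$, it has the same form with $d^i_c=-d^j_c$, $l^i_c=-u^j_c$ and $u^i_c=-l^j_c$.

Events that no timetable realizes have their variables fixed to zero. Let $V$ be the set of the other events, and let $V_j\subseteq V$ consist of those involving line $j$. The *synchronization polytope* $P\subseteq\mathbb R^V$ is the convex hull of the vectors $Y$ of feasible solutions. We write $Y(K)=\sum_{c\in K}Y_c$.

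We use two known facts.

**Fact A** (Dechter et al., 1991). Represent each constraint $X_{v'}-X_v\le\lambda$ by an arc $v\to v'$ of length $\lambda$, using a vertex $0$ with $X_0=0$ for bounds. The system is feasible if and only if no simple cycle has negative length. In that case the maximum of $X_{v'}-X_v$ is the distance from $v$ to $v'$. If all variables are bounded, the vector of earliest values and the vector of latest values are both feasible.

For (1)–(3), we denote these two timetables by $\underline X$ and $\overline X$.

**Fact B** (Stanley, 1986). For a finite partially ordered set, the convex hull of the incidence vectors of the antichains is $\{Y\ge0: Y(K)\le1\text{ for all chains }K\}$.

## 2 Valid Inequalities Based on Conflicts

Two events of $V$ *conflict* if no timetable realizes both. A *clique* is a set of pairwise conflicting events. Clearly $P$ is contained in

$$Q=\{Y\in\mathbb R^V:\ Y\ge0,\ \ Y(K)\le1\text{ for every clique }K\}.$$

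Constraints (1)–(3) do not couple different lines. Hence conflicting events always share a line.

### 2.1 Chain Inequalities

Suppose that one event needs line $j$ to run early and another needs it to run late. If these demands are too far apart, the events conflict. To make this precise, for $c,c'\in V_j$ we write $c\prec_j c'$ if

$$\max_{X\in\mathcal X}\big(d^j_{c'}(X)-d^j_c(X)\big)<l^j_{c'}-u^j_c. \tag{5}$$

The two events may involve different nodes and different second lines. If both are on $\{i,j\}$, changing signs gives

$$c\prec_j c'\iff c'\prec_i c. \tag{6}$$

**Lemma 1.** *The relation $\prec_j$ is a strict partial order on $V_j$. Two distinct events of $V_j$ conflict if and only if they are comparable.*

*Proof.* We omit the superscript $j$. The relation is irreflexive because $l_c\le u_c$. If $c\prec_j c'\prec_j c''$, then every timetable satisfies

$$d_{c''}(X)-d_c(X)<(l_{c''}-u_{c'})+(l_{c'}-u_c)\le l_{c''}-u_c,$$

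which proves transitivity. A timetable realizing $c$ and $c'$ has $d_{c'}-d_c\ge l_{c'}-u_c$, so comparable events conflict.

Conversely, let $c$ and $c'$ conflict. Add their constraints to the digraph of (1)–(3). Each event contributes an arc of length $u$ entering the trips of line $j$ and an opposite arc of length $-l$. By Fact A there is a negative simple cycle. It uses both events, since each is realizable. It uses exactly one arc of each, since the two arcs of one event already form a cycle of nonnegative length.

Suppose that both event arcs of the cycle enter line $j$. Then the cycle leaves the trips of line $j$ at least twice, and it can do so only by going to vertex $0$. This contradicts simplicity. In the same way, the two arcs cannot both leave line $j$.

We may therefore assume that the arc of $c$ enters and the arc of $c'$ leaves. Let $\lambda$ be the total length of the other arcs, so that $\lambda+u_c-l_{c'}<0$. Adding the constraints of these other arcs gives $d_{c'}(X)-d_c(X)\le\lambda$ for all $X\in\mathcal X$. Hence $c\prec_j c'$. ∎

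Every chain $K$ of an order $\prec_j$ thus gives a valid *chain inequality* $Y(K)\le1$.

Condition (5) can be tested in constant time once $\underline X$ and $\overline X$ are known. Put

$$\varphi_i(r)=\max\{rh^i,rH^i\},$$

which is the maximum of $X^i_{p+r}-X^i_p$ under (3) alone. By Fact A, the maximum $\rho(v,v')$ of $X_{v'}-X_v$ over $\mathcal X$ is $\overline X_{v'}-\underline X_v$ for trips of different lines. For trips $p,p'$ of one line $i$, it is the minimum of that number and $\varphi_i(p'-p)$. If $c,c'$ have trips $s,s'$ on line $j$ and other trips $v,v'$, the left side of (5) equals $\rho(s,s')+\rho(v',v)$.

### 2.2 Pinwheel Inequalities

Some cliques are not chains. Take three lines with one trip each, free in $[0,T]$. Consider three events requiring $X^j_1-X^i_1$, $X^k_1-X^j_1$ and $X^i_1-X^k_1$ to lie in $[2T/3,T]$. They conflict pairwise, yet no line belongs to all three.

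In general, let $i,j,k$ be distinct lines. Events $\alpha,\beta,\gamma\in V$ on $\{i,j\},\{j,k\},\{k,i\}$, respectively, form a *cyclic triple* if

$$\beta\prec_j\alpha,\qquad \gamma\prec_k\beta,\qquad \alpha\prec_i\gamma .$$

A *pinwheel* is a union $K_1\cup K_2\cup K_3$ of chains of $\prec_j,\prec_k,\prec_i$, respectively, whose least elements are such $\alpha,\beta,\gamma$.

An event $c$ on $\{i,j\}$ is *early on $j$* if $c\prec_j c'$ for some $c'\in V_j\setminus V_i$. It is *late on $j$* if $c'\prec_j c$ for some $c'\in V_j\setminus V_i$.

**Lemma 2.** *No event is early on both of its lines, and no event is late on both.*

*Proof.* Let $c$ be on $\{i,j\}$, and let $c\prec_j c'$ with $c'$ on $\{j,k\}$ and $k\ne i$. Choose a timetable $X$ that is latest on $i$ and $j$ and earliest on $k$. It maximizes $d^j_{c'}$, so $d^j_{c'}(X)\ge l^j_{c'}$ because $c'$ is realizable. By (5),

$$d^j_c(\overline X)=d^j_c(X)>u^j_c .$$

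If $c$ were also early on $i$, the same argument would give $d^i_c(\overline X)>u^i_c$. This means $d^j_c(\overline X)<l^j_c$, a contradiction.

Exchanging earliest and latest shows that an event late on $j$ has $d^j_c(\underline X)<l^j_c$. This also cannot hold from both lines. ∎

**Theorem 1.** *In every SBT instance, a set of events of $V$ is a clique if and only if it is a chain of some order $\prec_j$ or a pinwheel.*

*Proof.* Chains are cliques by Lemma 1. Consider a pinwheel. The event $\alpha$ is early on $i$, so it is not early on $j$. Hence all events of $K_1$ are on $\{i,j\}$. Likewise $K_2$ is on $\{j,k\}$ and $K_3$ is on $\{k,i\}$. For $c_1\in K_1$ and $c_2\in K_2$, relation (6) gives

$$c_2\preceq_j\beta\prec_j\alpha\preceq_j c_1,$$

so $c_1$ and $c_2$ conflict. By cyclic symmetry the pinwheel is a clique.

Now let $K$ be a clique. If its events have a common line, it is a chain by Lemma 1. Otherwise their pairs of lines intersect pairwise without a common element, so they are the three sides of a triangle. Write $K=K_1\cup K_2\cup K_3$, with nonempty parts on $\{i,j\}$, $\{j,k\}$ and $\{k,i\}$.

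By Lemma 1, each event of $K$ is early or late on each of its lines. By Lemma 2, it is only early on one line and only late on the other. Name the lines so that some $c_0\in K_1$ is late on $j$. Since $c_0$ is not early on $j$, every event of $K_2$ precedes it in $\prec_j$. So all events of $K_2$ are early on $j$ and late on $k$. Repeating the argument, all events of $K_3$ are early on $k$ and late on $i$. Then all events of $K_1$ are early on $i$ and late on $j$.

Let $\alpha,\beta,\gamma$ be the least elements of $K_1,K_2,K_3$ in $\prec_j,\prec_k,\prec_i$. The events $\alpha$ and $\beta$ are comparable and $\alpha$ is not early on $j$, so $\beta\prec_j\alpha$. The other two relations follow in the same way. Thus $K$ is a pinwheel. ∎

### 2.3 Generating the Inequalities

The cliques need not be listed. Following the usual longest path formulation for comparability graphs (see Yannakakis, 1991), we introduce a variable $\sigma^j_c$ for each line $j$ and each $c\in V_j$, and impose

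$$0\le Y_c\le\sigma^j_c\le1, \tag{7}$$

$$Y_c+\sigma^j_{c'}\le\sigma^j_c\qquad\text{whenever }c\prec_j c', \tag{8}$$

$$\sigma^j_\alpha+\sigma^k_\beta+\sigma^i_\gamma\le1\qquad\text{for each cyclic triple.} \tag{9}$$

Alternatively, cuts can be generated as follows.

**Algorithm 1.** *Input:* $Y\ge0$. *Output:* a clique $K$ maximizing $Y(K)$.

1. For each line $j$, scan $V_j$ in reverse topological order and set $\sigma^j_c=Y_c+\max\big(\{0\}\cup\{\sigma^j_{c'}:c\prec_j c'\}\big)$.
2. Find the largest value among all $\sigma^j_c$ and all left sides of (9).
3. Trace back the one or three chains attaining it, and return their union.

**Theorem 2.** *In every SBT instance, $Q$ is the projection of (7)–(9) onto $Y$. This system has $2|V|$ extra variables and $O(|V|^3)$ constraints. Given $\underline X$ and $\overline X$, Algorithm 1 separates over $Q$ in $O(|V|^3)$ arithmetic operations.*

*Proof.* By induction along a chain, (7) and (8) give $Y(K)\le\sigma^j_c$ for every $\prec_j$-chain $K$ with least element $c$. Then (7) implies the chain inequalities and (9) implies the pinwheel inequalities. By Theorem 1, $Y\in Q$.

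Conversely, step 1 computes the largest weight of a $\prec_j$-chain with least element $c$. These values satisfy (8). If $Y\in Q$, they also satisfy (7) and (9), because the three chains of a pinwheel are disjoint and form a clique. Together with Theorem 1, this also proves the algorithm correct. Step 1 examines $O(|V|^2)$ pairs and step 2 examines $O(|V|^3)$ triples. ∎

## 3 Strength of the Inequalities

We first put the five families of Ibarra-Rojas et al. (2012) in a common form. Fix $i,j,b$. A *staircase* $Z$ is a sequence of distinct events $(i,j,b,p,q)$ along which $p$ never increases and $q$ never decreases. Let $\eta=h^j$ if $Z$ is a row ($p$ fixed), $\eta=h^i$ if it is a column ($q$ fixed), and $\eta=\min\{h^i,h^j\}$ otherwise. With $\kappa=1+\lfloor (W_b-w_b)/\eta\rfloor$, consider

$$Y(Z)\le\kappa, \tag{10}$$

$$Y(E)\le\kappa(1-Y_c), \tag{11}$$

where $c$ is an event and no event of $E\subseteq Z$ can be realized together with $c$.

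The knapsack inequalities are (10) for rows and columns. The advanced half-cross inequalities are (10) for the staircases

$$\{(p',q):p'\ge p\}\cup\{(p,q'):q'\ge q\}\quad\text{and}\quad\{(p,q'):q'\le q\}\cup\{(p',q):p'\le p\}.$$

The plain half-cross inequalities have the same left sides and right sides at least as large. The two fix-sync families are (11) for these same shapes.

**Theorem 3.** *The following hold in every SBT instance with $V\neq\emptyset$.*

*(a) For every staircase, each of (10) and (11) is a sum of $\kappa$ inequalities $Y(K)\le1$, where each $K$ is a possibly empty clique. In particular, $Q$ satisfies all five earlier families.*

*(b) If $K$ is a maximal clique, then $Y(K)\le1$ defines a facet of $P$. It also defines a facet of the convex hull of the feasible pairs $(X,Y)$, provided that some timetable realizes some event of $K$ strictly inside its window.*

*Proof.* (a) By (3), each step along $Z$ increases $X^j_q-X^i_p$ by at least $\eta$. Since $\kappa\eta>W_b-w_b$, two events at least $\kappa$ steps apart cannot both be realized. Split $Z\cap V$ according to position in $Z$ modulo $\kappa$. This gives cliques $K_1,\dots,K_\kappa$ whose inequalities add up to (10). If $c\in V$, the sets $(K_r\cap E)\cup\{c\}$ are cliques whose inequalities add up to (11). If $c\notin V$, then $Y_c=0$ and we use the sets $K_r\cap E$.

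(b) We follow Padberg's argument. Take the unit vector $e_c$ for each $c\in K$. For each $c\in V\setminus K$, take $e_c+e_{c'}$, where $c'\in K$ does not conflict with $c$. These $|V|$ points of $P$ are linearly independent and satisfy $Y(K)=1$. Since $0\in P$, the face is a facet.

Suppose that $c_0\in K$ can be realized strictly inside its window. The timetables realizing $c_0$ then contain a nonempty relatively open subset of $\mathcal X$. Pair $e_{c_0}$ with $\dim\mathcal X+1$ affinely independent ones, and pair each of the other $|V|-1$ points with one suitable timetable. This gives $\dim\mathcal X+|V|$ affinely independent points on a proper face of a polytope of dimension at most $\dim\mathcal X+|V|$. ∎

Part (a) extends the advanced half-cross theorem to any number of corners, and it needs no assumption that headways are at least one minute. It also decides which earlier inequalities define facets of $P$. The face of a sum is the intersection of the faces of its terms, so (10) or (11) defines a facet exactly when it is a multiple of one maximal clique inequality.

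The gain can be arbitrarily large for the objective of SBT itself.

**Theorem 4.** *For every $n\ge2$ there is an instance with two lines, one node and $2n+1$ trips whose optimal value is $1=\max_{Y\in Q}Y(V)$. On this instance the linear relaxation with all five earlier families has value at least $n/2$, even with the tightest big $M$ constants.*

*Proof.* Let $T=n(n+1)$, $f^i=n+1$ and $f^j=n$. Take headway bounds $n\pm\delta$ on line $i$ and $n+1\pm\delta$ on line $j$, where $\delta=1/(8n)$. Use the ordered pair $(i,j)$, equal travel times and the window $[0,1/2]$. We omit the superscript $j$.

For distinct events $c=(p,q)$ and $c'=(p',q')$, the integer $(q'-q)(n+1)-(p'-p)n$ is nonzero, because $|q'-q|<n$. By (3), $d_{c'}-d_c$ differs from it by at most $(2n-1)\delta<1/4$. Hence $|d_{c'}-d_c|>1/2$, and $V$ is a clique.

For $1\le r\le n$, the timetable $X^i_p=r-1+(p-1)n$, $X^j_q=(q-1)(n+1)$ realizes $(r,r)$. So the optimal value and the bound given by $Q$ both equal $1$.

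Now put $Y=1/2$ on the $n$ events $(r,r)$ and $Y=0$ elsewhere. A row, column or half-cross contains at most one of these events, so the five families are satisfied. Let $\underline d_c$ and $\overline d_c$ be the extreme values of $d_c$ on $\mathcal X$. The big $M$ constraints are

$$l_c-M_c(1-Y_c)\le d_c(X)\le u_c+M'_c(1-Y_c),$$

with $M_c\ge l_c-\underline d_c$ and $M'_c\ge\overline d_c-u_c$. They hold when $Y_c=0$. Let $X$ be the midpoint of $\underline X$ and $\overline X$, so that $d_c(X)=(\underline d_c+\overline d_c)/2$. For $c\in V$ we have $\overline d_c\ge l_c$, and therefore $d_c(X)\ge l_c-M_c/2$. The upper constraint is symmetric. Thus $(X,Y)$ is feasible for the relaxation and has value $n/2$. ∎

## 4 Convex Hulls

### 4.1 Networks with Many Lines

Pairwise conflicts give other cuts as well, such as odd cycle inequalities. The best relaxation obtainable from them is the convex hull $R$ of the incidence vectors of conflict-free sets. We have $P\subseteq R\subseteq Q$.

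**Theorem 5.**

*(a) In every instance, $\frac12Q\subseteq R$. If the lines can be split into two groups so that every event joins the groups, then $R=Q$.*

*(b) If some line $j$ has $h^j=H^j$ and takes part in every event, then $P=Q$. The number of other lines and nodes, and their parameters, are arbitrary.*

*Proof.* (a) Fix a partition $I=I_1\cup I_2$, and let $V'\subseteq V$ be the set of events joining the parts. View each such event from its line in $I_2$, and define a relation on $V'$ by (5). As in Lemma 1, it is a strict partial order and comparable events conflict.

Conversely, conflicting events share a line $j$ and are comparable in $\prec_j$. On $V'\cap V_j$, the new order is $\prec_j$ if $j\in I_2$ and its reverse if $j\in I_1$. So its antichains are exactly the conflict-free subsets of $V'$.

By Fact B, setting the coordinates of any $Y\in Q$ outside $V'$ to zero gives a point of $R$. This proves the second claim. Averaging these points over all partitions gives $Y/2\in R$.

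(b) By (a), it suffices to realize every conflict-free set $S$. Substitute $X^j_q=X^j_1+(q-1)h^j$ in (1)–(3) and in the constraints of $S$. In the resulting digraph, line $j$ is a single vertex, and every event arc is incident with it. A simple cycle therefore uses at most two events. Any two events of $S$ are realizable together, so the cycle is not negative. Fact A completes the proof. ∎

### 4.2 Two Lines with Flexible Headways

When both lines are flexible, a negative cycle can pass between them many times. We show that, if the period length is free, such a cycle can always be reduced to two passages.

Consider two lines $i,j$ and view all events from $j$. Keep all data except $T$ fixed, and let $T$ range over the values that admit a timetable. Write $P(T)$ and $Q(T)$ for the two polytopes, embedded in the space of all events. Let $V^*$ be the set of events realizable for some $T$. For $c,c'\in V^*$ with trip indices $(p,q)$ and $(p',q')$, write $c\prec^*c'$ if

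$$\varphi_j(q'-q)+\varphi_i(p-p')<l_{c'}-u_c. \tag{12}$$

This is (5) with the maximum taken under (3) alone. As in Lemma 1, it is a strict partial order, and comparable events are never realized together.

**Theorem 6.** *Consider two lines such that $|l_c-l_{c'}|\le h^i+h^j$ and $|u_c-u_{c'}|\le h^i+h^j$ for all events $c,c'$. This holds in particular for a single window of any length. Then*

$$\operatorname{conv}\bigcup_T P(T)=\{Y\ge0:\ Y_c=0\text{ for }c\notin V^*,\ \ Y(K)\le1\text{ for all chains }K\text{ of }\prec^*\}.$$

*Consequently, a linear inequality in $Y$ that is valid for all period lengths holds on every $Q(T)$.*

*Proof.* By Fact B, we must show that every antichain $S$ of $\prec^*$ is realized for some $T$.

*Eliminating $T$.* Consider a solution of (3). A common shift of both lines can achieve (1), and a value of $T$ can then achieve (2), exactly when

$$-H^i\le X^j_1-X^i_1\le H^j,\qquad -H^j\le X^j_{f^j}-X^i_{f^i}\le H^i. \tag{13}$$

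Indeed, each condition says that two intervals of admissible values intersect. Shifts preserve realized events. So it suffices to solve the system formed by (3), (13) and the constraints of $S$. Apart from (3), each constraint is a lower or upper bound on some $X^j_q-X^i_p$. We call $(p,q)$ its *position*.

*Removing crossings.* Let $c,c'\in S$ have positions with $p>p'$ and $q<q'$. Then (3) gives $d_{c'}\ge d_c+h^i+h^j$. By the hypothesis, the lower bound of $c$ implies that of $c'$, and the upper bound of $c'$ implies that of $c$.

As long as both lower bounds, or both upper bounds, of such a pair are present, delete the implied one. Each deletion preserves the solution set. At the end, any two positions of lower bounds are comparable componentwise, and the same holds for upper bounds. This includes (13), whose positions are $(1,1)$ and $(f^i,f^j)$.

*Sorting a cycle.* Suppose that the remaining system has a negative simple cycle. Since (3) is feasible, the cycle uses $r\ge1$ upper bounds, which are arcs from line $i$ to line $j$. It also uses $r$ lower bounds, which are arcs back. By the previous step we can number them so that, componentwise,

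$$(p_1,q_1)\le\dots\le(p_r,q_r),\qquad (p'_1,q'_1)\le\dots\le(p'_r,q'_r).$$

Here the upper bound $u_s$ has position $(p_s,q_s)$, and the lower bound $l_s$ has position $(p'_s,q'_s)$. A simple path along line $j$ from $q$ to $q'$ has length $\varphi_j(q'-q)$, and similarly for line $i$. For some permutations $\pi,\tau$, the length of the cycle is therefore

$$\sum_s (u_s-l_s)+\sum_s\varphi_j(q'_{\pi(s)}-q_s)+\sum_s\varphi_i(p_{\tau(s)}-p'_s)<0 .$$

The functions $\varphi_i$ and $\varphi_j$ are convex. For a convex $\varphi$, $x\le x'$ and $y\le y'$, we have

$$\varphi(y-x)+\varphi(y'-x')\le\varphi(y'-x)+\varphi(y-x').$$

Hence removing inversions from $\pi$ and $\tau$ does not increase the sum, and we may replace both by the identity. Some index $s$ then satisfies

$$\varphi_j(q'_s-q_s)+\varphi_i(p_s-p'_s)<l_s-u_s .$$

So these two bounds are already inconsistent under (3). If at most one of them comes from $S$, this is impossible, because (3) and (13) are feasible together with any single event of $V^*$. If both come from $S$, their events satisfy (12), although $S$ is an antichain. Thus no negative cycle exists, and $S$ is realized.

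Finally, fix $T$. The events of a $\prec^*$-chain that are realizable for this $T$ form a clique. So $Q(T)$ lies in the polytope just described, which gives the last claim. ∎

Two examples show the limits of Theorem 6.

*The constant $h^i+h^j$ is sharp.* Give each line two trips and headways in $[1,2]$, and write $d_{pq}=X^j_q-X^i_p$. For $0<\varepsilon\le1$, choose three nodes giving the windows $\{-1\}$, $\{0\}$ and $\{1+\varepsilon\}$. Consider the events

$$d_{21}=-1,\qquad d_{11}=0,\qquad d_{22}=0,\qquad d_{12}=1+\varepsilon .$$

Take $T=3$ and start both lines at $0$. Every pair of these events is realized by one of the headway choices $(1,1)$, $(1,1+\varepsilon)$ and $(1+\varepsilon,1+\varepsilon)$. No timetable realizes all four, for any $T$, since $d_{11}+d_{22}=d_{12}+d_{21}$.

*For a fixed $T$, we can have $P\ne Q$.* Take $T=14$, seven trips per line, headways in $[1,3]$, equal travel times and the window $\{0\}$. The events $(1,3)$, $(4,4)$ and $(5,7)$ are pairwise compatible:

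| Events | $X^i$ | $X^j$ |
|---|---|---|
| $(1,3),(4,4)$ | 3, 4, 5, 6, 8, 10, 12 | 1, 2, 3, 6, 8, 10, 12 |
| $(1,3),(5,7)$ | 3, 5, 7, 9, 11, 12, 13 | 1, 2, 3, 5, 7, 9, 11 |
| $(4,4),(5,7)$ | 2, 4, 6, 8, 11, 12, 13 | 2, 4, 6, 8, 9, 10, 11 |

Together they force $X^j_7=X^i_5\le X^j_4+3\le X^i_1+6\le9$, which violates (2).

### 4.3 Two Lines with a Fixed Period

The constraints missed in the last example can be recovered with more variables. We use the standard passage from dynamic programs to linear programs (Martin et al., 1990).

**Proposition 7.** *Consider two lines with one window and a fixed $T$. Let $N=f^i+f^j$ and $\kappa=1+\lfloor(W_b-w_b)/h^i\rfloor$. The convex hull of the feasible pairs $(X,Y)$ has an extended formulation of size $N^{O(\kappa)}$.*

*Proof.* Let $[l,u]$ be the window for $X^j_q-X^i_p$. At an extreme point $(X,Y)$, the tight constraints among (1)–(3) and the selected events connect every trip to vertex $0$. Otherwise a component could be shifted in both directions. So each departure time is a signed sum of at most $N$ terms from

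$$T,\ T-H^i,\ T-H^j,\ h^i,\ H^i,\ h^j,\ H^j,\ l,\ u .$$

These sums form a set $\Lambda$ with at most $(2N+1)^9$ elements.

Build an acyclic digraph. A vertex records the number of trips scheduled on each line, the last $\kappa$ departure times of line $i$ (or all of them, if fewer), and the last departure time of line $j$. An arc schedules the next trip of one line at a time in $\Lambda$ allowed by (1)–(3). An arc for line $j$ also selects a subset of the recorded trips of line $i$ that synchronize with the new trip. The digraph has size $N^{O(\kappa)}$. Each path from the empty schedule to a complete one gives a feasible $(X,Y)$, which depends linearly on the arcs used.

Conversely, take an extreme point. Schedule its trips in increasing order of the keys $X^i_p+l$ and $X^j_q$, with line $i$ first in ties. When trip $q$ of line $j$ is reached, the scheduled trips of line $i$ are those with $X^i_p\le X^j_q-l$. Those that also satisfy $X^i_p\ge X^j_q-u$ are among the last $\kappa$. Hence a path gives this extreme point.

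Unit flows in an acyclic digraph are convex combinations of paths. The flow polytope therefore maps onto the required hull. ∎

The size is polynomial when $\kappa$ is bounded, although the degree is large. The benchmark of Ibarra-Rojas et al. (2012) has $\kappa=1$ throughout.

## 5 Conclusions

The pairwise conflicts of SBT are governed by one partial order per line. As a result, all clique inequalities of a network can be separated exactly or imposed through a compact system. They imply the five earlier families, the maximal ones are facets, and they give complete descriptions in the cases of Theorems 5 and 6.

We have not described $P$ in the original variables for two flexible lines and a fixed period. We also do not know whether the dependence on $\kappa$ in Proposition 7 can be removed. No computational experiments are reported, so the effect of Algorithm 1 on branch-and-cut running times remains to be measured.
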